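\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Typical Hamiltonian Deep Neural Networks Have Polynomially Bounded Risk Gradients, Even with Time-Invariant Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensitivity matrices of a Hamiltonian Deep Neural Network (H-DNN) can grow exponentially with depth. We prove that, at typical weights, this growth does not reach the gradient of the risk, that is, of the loss averaged over inputs with a bounded density. Our main result concerns networks that repeat the same layer. Take any separable Hamiltonian with $m\geq6$ degrees of freedom and perturb it once by a small, infinitely wide Gaussian ReLU network. As long as the features remain bounded, the root-mean-square derivative of the risk at depth $N$ is $O(N^{1/2+5/(2m)})$ in each direction, and the full gradient is $O(N^{1+5/(2m)})$. No hyperbolicity, mixing, damping or small step size is assumed. For $m\geq8$, a bound sublinear in time holds for autonomous Hamiltonian flows. We also obtain a polynomial bound for finite-width H-DNNs with sigmoidal activations whose layers are perturbed independently. An example shows that the sensitivity matrices can explode exponentially under the same hypotheses.
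\end{abstract}

\begin{IEEEkeywords}
Deep neural networks, Exploding gradients, Hamiltonian systems, Linear response
\end{IEEEkeywords}

\section{Introduction}

Backpropagation multiplies one Jacobian per layer. The resulting Backward Sensitivity Matrices (BSMs) may shrink or grow exponentially with depth, and in the second case the loss can develop cliffs on which gradient descent breaks down \cite{pascanu}. Haber and Ruthotto \cite{haber} proposed to address both problems by building networks from differential equations with stable forward propagation. For antisymmetric networks with the same weights in every layer, Chang et al.\ \cite{chang} argued from the spectrum of the Jacobian that gradients should remain under control.

Galimberti, Furieri, Xu and Ferrari-Trecate \cite{source} made half of this program rigorous. They introduced H-DNNs and proved that, after a symplectic discretization, every BSM has norm at least one. They also showed that the other half fails for BSMs: these can be unbounded even when the weights are time-invariant and all trajectories are bounded. Their general upper bound is exponential in the depth.

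Existing remedies restrict the dynamics, for instance by decoupling the neurons \cite{unicornn}, adding damping \cite{zakwan}, or making the Jacobians orthogonal \cite{massucco}. Some restriction is unavoidable if BSMs are to be bounded, because they diverge whenever the network is chaotic \cite{mikhaeil}.

The objective of learning, however, is the risk, whose gradient is an average over inputs. Experiments with chaotic models indicate that an averaged objective can be well behaved while the individual gradients explode \cite{parmas,metz}. The same question has a long history in statistical mechanics. Van Kampen \cite{vankampen} objected to linear response theory on the ground that unstable trajectories respond linearly only to extremely small perturbations. The usual reply is that ensembles are more stable than trajectories.

Rigorous versions of this reply mostly concern long-time statistics, and they require more than a Hamiltonian structure. One group of results assumes hyperbolicity \cite{ruelle,dragicevic}, without which linear response can fail \cite{baladi}. Another injects fresh noise at every step and averages over it \cite{galatolo,ni}. Neither applies to a deterministic Hamiltonian system in which regular and chaotic motion coexist. We are not aware of a published subexponential bound on the response of general ensembles in that setting.

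\subsection{Contributions}

First, we prove such a bound for typical time-invariant H-DNNs (Theorem~\ref{th:main}). The nominal Hamiltonian is arbitrary. In the spirit of smoothed analysis \cite{spielman}, it receives one small Gaussian perturbation, which is then shared by all layers. In each direction, the root-mean-square derivative of the risk grows sublinearly with depth. The estimate holds for finite increments and for discontinuous losses, such as the classification error. Thus bounded forward propagation does control the gradient of the risk, although it does not control BSMs.

Second, we obtain a bound that is uniform in the step size and pass to autonomous Hamiltonian flows (Theorem~\ref{th:flow}). For typical potentials of finite smoothness, this shows that the exponential instability behind van Kampen's objection is absent from ensemble averages.

Third, we treat the finite-width architectures of \cite{source} with tanh or logistic activation and independently perturbed layers (Theorem~\ref{th:varying}). The bound is polynomial in the depth, the width and the size of the weights.

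Finally, we construct a time-invariant tanh H-DNN whose BSMs grow exponentially in mean, and keep doing so after these perturbations (Proposition~\ref{prop:example}). The theorems therefore describe a cancellation among exponentially large terms.

The main argument is as follows. The square of a risk derivative involves two independent inputs. Since the layers preserve volume, the two trajectories rarely come close to each other. A change of weights felt by only one of them can then be imitated by a cheap shift of the Gaussian perturbation. We never need to separate a trajectory from itself, so recurrence and near-periodicity cause no difficulty.

Several ingredients have classical origins. Deriving regularity at typical parameters from inverse moments of two-point distances is the energy method of geometric measure theory; see Peres and Schlag \cite{peres}. Trading a perturbation for a shift of Gaussian noise is the principle of Malliavin calculus, and Section~\ref{sec:varying} uses a partial trade of the kind found in \cite{hairer,ni}. The description of wide ReLU networks through ridge expansions is standard \cite{bach,ongie}.

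Section~\ref{sec:hdnn} recalls H-DNNs. Sections~\ref{sec:invariant} and~\ref{sec:varying} treat time-invariant and time-varying weights, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball of $\R^m$. For matrices and multilinear maps, $\norm{\cdot}$ is the operator norm. For a random variable, $\norm{\cdot}_p$ is the $L^p$ norm. The Sobolev space of order $\nu$ is $H^\nu$. The constant $C$ may change from line to line. It depends only on $m$ in Section~\ref{sec:invariant} and is absolute in Section~\ref{sec:varying}.

\section{Hamiltonian Deep Neural Networks}\label{sec:hdnn}

\subsection{Architectures}

We use the two architectures of \cite{source}, with features $y_j\in\R^n$, step size $h>0$ and layers $j=0,\dots,N-1$.

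\smallskip
\noindent\textbf{H$_1$-DNN:} For skew-symmetric matrices $J_j$,
\begin{equation}\label{eq:H1}
y_{j+1}=y_j+hJ_jK_j^\top\sigma(K_jy_j+b_j).
\end{equation}

\noindent\textbf{H$_2$-DNN:} For $n=2m$, $y_j=(p_j,q_j)$ and $X\in\R^{m\times m}$,
\begin{equation}\label{eq:H2}
\begin{aligned}
p_{j+1}&=p_j-hX^\top\nabla V_j(q_j),\\
q_{j+1}&=q_j+hX\,\nabla U_j(p_{j+1}).
\end{aligned}
\end{equation}
This is the semi-implicit Euler scheme for the Hamiltonian $U_j(p)+V_j(q)$. In \cite{source},
\begin{equation}\label{eq:potentials}
\begin{aligned}
\nabla V_j(q)&=K_{q,j}^\top\sigma(K_{q,j}q+b_{q,j}),\\
\nabla U_j(p)&=K_{p,j}^\top\sigma(K_{p,j}p+b_{p,j}).
\end{aligned}
\end{equation}
All weight matrices are square, and $\sigma$ acts entrywise.

\subsection{The risk}

Let $(y_0,c)$ be a random input and its label. Let $\ell$ be the loss, into which we absorb the output layer. The risk is
\[
\cR=\E_{y_0,c}\,\ell(y_N,c).
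\]
We assume that $y_0$ has compact support and a density bounded by some $\rho\geq1$. The labels are arbitrary. This includes a finite training set whose inputs are jittered by a small uniform noise.

The Hamiltonian structure enters our estimates through the following form of Liouville's theorem.

\begin{lemma}\label{lem:liouville}
Fix the weights of \eqref{eq:H1}, with $\sigma$ nondecreasing and $C^1$, or fix any $C^2$ potentials in \eqref{eq:H2}. Then every $y_j$ has a density bounded by $\rho$. For \eqref{eq:H2}, so does $(p_{j+1},q_j)$.
\end{lemma}

\begin{proof}
Each line of \eqref{eq:H2} is a shear, hence a volume-preserving bijection. For \eqref{eq:H1}, note that if $J$ is skew-symmetric and $S$ is positive semidefinite, then
\[
\det(I+hJS)=\det(I+hS^{1/2}JS^{1/2})\geq1.
\]
The Jacobian of a layer has this form, and so does its average along any segment. The layer is therefore injective and does not decrease volume.
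\end{proof}

\section{Time-Invariant Analysis}\label{sec:invariant}

\subsection{Typical time-invariant H$_2$-DNNs}

Let $\pi$ be the uniform probability measure on the pairs $(k,b)$ with $k\in\R^m$, $|k|=1$ and $|b|\leq2$. A ReLU neuron has potential
\[
\varphi_q(k,b)=\tfrac12\max\{k^\top q+b,0\}^2 .
\]
An infinitely wide layer with amplitudes $a\in L^2(\pi)$ has potential $V_a(q)=\ip{a}{\varphi_q}$. We write $\norm{a}$ for the norm of $L^2(\pi)$.

Let $\xi$ be Gaussian white noise on $L^2(\pi)$, and let $V_\xi(q)=\xi(\varphi_q)$. This is the usual infinite-width limit \cite{neal} of $w^{-1/2}\sum_{i\leq w}a_i\varphi_q(k_i,b_i)$, with independent standard Gaussian $a_i$ and $(k_i,b_i)\sim\pi$. The map $q\mapsto\varphi_q\in L^2(\pi)$ has a $\frac12$-H\"older second derivative. Hence $\norm{V_a}_{C^2(\B)}\leq C\norm a$, and by Kolmogorov's criterion $V_\xi$ has a $C^2$ version, which we use.

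Fix arbitrary $\bar V,U\in C^2(\R^m)$ and $\eps>0$. We study \eqref{eq:H2} with
\begin{equation}\label{eq:model}
V_j=\bar V+\eps V_\xi+V_a,\qquad U_j=U\qquad\text{for all }j.
\end{equation}
The field $V_\xi$ is drawn once, independently of the data. After that the network is deterministic, and $a$ is the weight variation. We state the results for variations of $V$; the same proofs apply to $U$.

Let $\ell$ be measurable with $|\ell|\leq1$. We give zero loss to inputs whose features leave the unit ball:
\begin{equation}\label{eq:risk}
\cR(a)=\E_{y_0,c}\big[\ell(y_N,c)\,\one\{y_0,\dots,y_N\in\B\times\B\}\big].
\end{equation}
This quantity depends on $\xi$. Let $\cS$ be the event of \emph{bounded forward propagation}: for $a=0$ and every input in the support of $y_0$, all $p_j$ and $q_j$ lie in the interior of $\B$. On $\cS$, compactness shows that \eqref{eq:risk} is the ordinary risk for all small $a$.

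\subsection{Separating two trajectories}

Let $\cA,\cA'\subset\B$ be finite and disjoint, and put $d(x)=\min\{1,\operatorname{dist}(x,\cA')\}$. For $\delta=1,\frac12,\frac14,\dots$, let $n_\delta$ be the least number of closed balls of radius $\delta$ that cover $\{x\in\cA:\delta/2<d(x)\leq\delta\}$. Define
\[
\kappa(\cA,\cA')=\sum_\delta\delta^{-5}n_\delta .
\]
Let $\Pi_\cA$ be the orthogonal projection of $L^2(\pi)$ onto the span of the partial derivatives $\partial_l\varphi_x$, for $x\in\cA$ and $l=1,\dots,m$. The next lemma is proved in Appendix~\ref{ap:separate}.

\begin{lemma}\label{lem:separate}
For every $a\in L^2(\pi)$ there is $\tilde a\in L^2(\pi)$ such that $\nabla V_{\tilde a}=\nabla V_a$ on $\cA$, $\nabla V_{\tilde a}=0$ on $\cA'$, and
\[
\norm{\tilde a}^2\leq C\,\kappa(\cA,\cA')\,\norm{\Pi_\cA a}^2 .
\]
\end{lemma}

The cost does not increase when points of the same set cluster together. This is what allows us to ignore recurrence.

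Fix $a$ and $s,s'\in\R$, and draw two independent examples $(y_0,c)$ and $(y_0',c')$. Run the first through the network with variation $sa$ and the second with variation $s'a$, using the same $\xi$. Let $\cA_s$ be the set of points $q_j$, $j<N$, of the first run for which $y_0,\dots,y_j\in\B\times\B$. Define $\cA'_{s'}$ in the same way from the second run.

\begin{lemma}\label{lem:energy}
Let $m\geq6$. The sets $\cA_s$ and $\cA'_{s'}$ are almost surely disjoint, and
\begin{equation}\label{eq:energy}
\E\big[\kappa(\cA_s,\cA'_{s'})\mid\xi,y_0\big]\leq C\Lambda,\qquad\Lambda=N(\rho N)^{5/m}.
\end{equation}
If $m\geq8$, the same bound holds with
\begin{equation}\label{eq:tau}
\Lambda=\tau(\rho\tau)^{6/(m-1)},\qquad\tau=1+Nhv,
\end{equation}
where $v=\norm X\max_\B|\nabla U|$.
\end{lemma}

\begin{proof}
Condition on $\xi$ and $y_0$, which fixes the first run. By Lemma~\ref{lem:liouville}, for every $j$, $x$ and $\delta>0$,
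\begin{equation}\label{eq:ball}
\Pr\big(p_j'\in\B,\ |q_j'-x|\leq\delta\big)\leq C\rho\delta^m .
\end{equation}
This gives disjointness.

Fix a dyadic $\delta<1$. Call a layer a checkpoint if its index is a multiple of $\max\{1,\lfloor\delta/(hv)\rfloor\}$; if $v=0$, use only layer $0$. There are $N_\delta\leq\min\{N,2\tau/\delta\}$ checkpoints. Consecutive points of either set are at most $hv$ apart, so each point is within $\delta$ of a checkpoint of the same set.

It follows that $n_\delta$ is at most the number of checkpoints of $\cA_s$ lying within $3\delta$ of a checkpoint of $\cA'_{s'}$. Also $n_1\leq1$. By \eqref{eq:ball}, the left side of \eqref{eq:energy} is at most
\[
1+C\sum_{\delta<1}\delta^{-5}N_\delta\min\{1,\rho N_\delta\delta^m\}.
\]
Insert $N_\delta\leq N$. For $m\geq6$ the sum is geometric on both sides of $\delta=(\rho N)^{-1/m}$, which gives \eqref{eq:energy}. For $m\geq8$, insert $N_\delta\leq2\tau/\delta$ and split at $\delta=(\rho\tau)^{-1/(m-1)}$ to get \eqref{eq:tau}.
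\end{proof}

The central step turns separation into stability of the risk. Its proof, in Appendix~\ref{ap:fisher}, never differentiates a trajectory.

\begin{lemma}\label{lem:fisher}
Let $m\geq6$. For every $a\in L^2(\pi)$ and $t>0$,
\begin{multline*}
\E_\xi\big(\cR(ta)-\cR(0)\big)^2\\
\leq\frac C{\eps^2}\int_0^t\!\!\int_0^t\E\big[\kappa(\cA_s,\cA'_{s'})\,\norm{\Pi_{\cA_s}a}^2\big]\,ds\,ds'.
\end{multline*}
\end{lemma}

\subsection{Polynomial bounds on the risk gradient}

We can now prove the main result. Its constant does not depend on $\bar V$, $U$, $X$ or $h$.

\begin{theorem}\label{th:main}
Consider the time-invariant H$_2$-DNN \eqref{eq:H2}, \eqref{eq:model} with $m\geq6$. Let $\Lambda=N(\rho N)^{5/m}$.
\begin{itemize}
\item[$i)$] For every measurable loss with $|\ell|\leq1$ and every $a\in L^2(\pi)$,
\[
\E_\xi\big(\cR(a)-\cR(0)\big)^2\leq C\eps^{-2}\Lambda\norm a^2 .
\]
\item[$ii)$] Suppose also that $\ell(\cdot,c)$ is $C^1$ with a uniformly bounded gradient. On $\cS$, the gradient $\nabla\cR(0)\in L^2(\pi)$ exists, and
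\begin{align}
\E_\xi\big[\ip{\nabla\cR(0)}{a}^2\,\one_\cS\big]&\leq C\eps^{-2}\Lambda\norm a^2,\label{eq:directional}\\
\E_\xi\big[\norm{\nabla\cR(0)}^2\,\one_\cS\big]&\leq C\eps^{-2}N\Lambda.\label{eq:full}
\end{align}
\end{itemize}
For $m\geq8$, these statements also hold with $\Lambda$ as in \eqref{eq:tau}.
\end{theorem}

\begin{proof}
The projection $\Pi_{\cA_s}$ is determined by $\xi$ and $y_0$. Lemmas~\ref{lem:energy} and~\ref{lem:fisher} therefore give
\begin{equation}\label{eq:increment}
\E_\xi\big(\cR(ta)-\cR(0)\big)^2\leq\frac{C\Lambda t}{\eps^2}\int_0^t\E\norm{\Pi_{\cA_s}a}^2\,ds .
\end{equation}
Taking $t=1$ proves $i)$.

On $\cS$, no trajectory leaves the ball for small $a$. Since $a\mapsto V_a$ is a bounded linear map into $C^2(\B)$, the risk is differentiable at $0$.

By the Cameron--Martin formula, the law of $\eps V_\xi+sV_a$ converges in total variation to that of $\eps V_\xi$ as $s\to0$. The variable $\norm{\Pi_{\cA_s}a}^2$ is a fixed bounded function of this field and of $y_0$. Its mean therefore tends to $\E\norm{\Pi_{\cA_0}a}^2$. Divide \eqref{eq:increment} by $t^2$ and apply Fatou's lemma to get
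\[
\E_\xi\big[\ip{\nabla\cR(0)}{a}^2\,\one_\cS\big]\leq C\eps^{-2}\Lambda\,\E\norm{\Pi_{\cA_0}a}^2 .
\]
This implies \eqref{eq:directional}. Summing it over an orthonormal basis gives \eqref{eq:full}, because $\Pi_{\cA_0}$ has rank at most $mN$.
\end{proof}

It matters that the square is inside the expectation. The derivative of $\E_\xi\cR$ is bounded by $\norm a/\eps$ for any network, Hamiltonian or not. Theorem~\ref{th:main} controls the deterministic network that is actually drawn. For example, Markov's inequality shows that the probability that $\cS$ holds and
\[
\norm{\nabla\cR(0)}>C\,\eps^{-1}\gamma^{-1/2}\rho^{5/(2m)}N^{1+5/(2m)}
\]
is at most $\gamma$.

The theorem also covers the weights of the nominal potential. If $\bar V$ has the form \eqref{eq:potentials} with smooth $\sigma$, its derivative with respect to an entry of $K_q$ or $b_q$ is smooth. By Appendix~\ref{ap:separate}, this derivative equals some $V_a$ on $\B$, and \eqref{eq:directional} applies.

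The unit ball is only a normalization. For features bounded by $D\geq1$, the substitution $y\mapsto y/D$ replaces $\rho$ by $\rho D^{2m}$ and multiplies $N(\rho N)^{5/m}$ by $D^{10}$.

In particular, consider a fixed time-invariant tanh network. Its features move by $O(N)$ in total. Take $D$ to be a large multiple of $N$ and $\eps=N^{-2}$ in the rescaled variables. Then $\Pr(\cS)\to1$, and the original forces are perturbed by $O(1/N)$ in probability. With probability tending to one, the derivatives of the risk with respect to $K_q$ and $b_q$ are bounded by a polynomial in $N$.

\subsection{Continuous time}

Consider the autonomous Hamiltonian system
\begin{equation}\label{eq:flow}
\dot p=-X^\top\nabla(\bar V+\eps V_\xi+V_a)(q),\qquad\dot q=X\nabla U(p).
\end{equation}
Let $\cS_T$ be the event that, for $a=0$ and every input in the support of $y_0$, both $p(t)$ and $q(t)$ stay in the interior of $\B$ for $t\in[0,T]$. On this event, $\cR_T(a)=\E_{y_0,c}\,\ell(y(T),c)$ is defined for small $a$.

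\begin{theorem}\label{th:flow}
Let $m\geq8$, let $\ell$ be as in Theorem~\ref{th:main}$\,ii)$, and put $\tau=1+vT$. For every $a\in L^2(\pi)$,
\[
\E_\xi\big[\ip{\nabla\cR_T(0)}{a}^2\,\one_{\cS_T}\big]\leq C\eps^{-2}\,\tau(\rho\tau)^{6/(m-1)}\norm a^2 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal E_t$ be the event that the trajectories stay in the interior for both variations $0$ and $ta$. On $\mathcal E_t$, the scheme \eqref{eq:H2} with $h=T/N$ converges to these two flows, uniformly over the inputs. The discrete risks \eqref{eq:risk} therefore converge to $\cR_T(0)$ and $\cR_T(ta)$. Theorem~\ref{th:main}$\,i)$ with \eqref{eq:tau} and Fatou's lemma give
\[
\E_\xi\big[(\cR_T(ta)-\cR_T(0))^2\one_{\mathcal E_t}\big]\leq C\eps^{-2}\Lambda t^2\norm a^2 .
\]
As $t\to0$, we have $\one_{\mathcal E_t}\to\one_{\cS_T}$. On $\cS_T$ the risk is differentiable, since the vector field is $C^1$. Divide by $t^2$ and apply Fatou's lemma again.
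\end{proof}

The root-mean-square response is thus $O(T^{1/2+3/(m-1)})$, which is $o(T)$. For $X=I$ and $U(p)=|p|^2/2$, system \eqref{eq:flow} is Newton's equation in a fixed potential.

\section{Time-Varying Analysis}\label{sec:varying}

When each layer has its own weights, no additional neurons are needed: it suffices to perturb the existing ones. We write both architectures as a sequence of $L$ stages,
\begin{equation}\label{eq:stage}
y_{j+1}=g_j(y_j,\theta_j)=y_j+M_jK_j^\top\sigma(K_jP_jy_j+b_j),
\end{equation}
where $\theta_j=(K_j,b_j)$ and $P_j$ selects $m$ coordinates. For \eqref{eq:H1}, we have $L=N$, $m=n$, $P_j=I$ and $M_j=hJ_j$. For \eqref{eq:H2}--\eqref{eq:potentials}, each half-layer is a stage, so $L=2N$ and $m=n/2$.

\begin{assumption}\label{as:size}
The activation is tanh or logistic. The weights are $\theta=\bar\theta+\eps\zeta$, where $\bar\theta$ is arbitrary and $\zeta$ is standard Gaussian and independent of the data. A number $\Gamma\geq2$ bounds $L$, $n$, $1/\eps$, $\rho^{1/n}$, $|y_0|$, and all $\norm{M_j}$ and $|\bar\theta_j|$. The loss $\ell(\cdot,c)$ is $C^2$, and its derivatives of orders $0,1,2$ are bounded by $\Gamma(1+|y|)^2$.
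\end{assumption}

The squared loss and the cross-entropy are included. Here $\cR(\theta)$ is the ordinary risk, with no truncation.

We again follow two inputs. For $Y=(y,y')$, put
\begin{gather*}
G_j(Y,\theta_j)=\big(g_j(y,\theta_j),g_j(y',\theta_j)\big),\\
\omega_j(Y)=1+|P_j(y-y')|^{-1}.
\end{gather*}
The next lemma says that averaging over one stage replaces its Jacobian by a matrix close to the identity, up to terms of lower order. It is proved in Appendix~\ref{ap:stage}.

\begin{lemma}\label{lem:stage}
Under Assumption~\ref{as:size}, fix $j$ and $Y$ with $\omega=\omega_j(Y)<\infty$. Write $G=G_j(Y,\theta_j)$ and $Z=\Gamma+|Y|+|\theta_j|$, and let $\E$ average over $\theta_j$. There is a matrix $A=A(Y,\theta_j)$ with $\E\norm A^{40}\leq(1+1/L)^{40}$ such that, for $r=1,2$,
\begin{multline*}
\norm{D_Y^r\,\E u(G)}\leq\E\big[\norm A^r\norm{D^ru(G)}\big]\\
+\sum_{l=0}^{r-1}\omega^{r-l}\,\E\big[Z^C\norm{D^lu(G)}\big]
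\end{multline*}
for every $C^2$ function $u$ with polynomially growing derivatives.
\end{lemma}

\begin{theorem}\label{th:varying}
Consider an H$_1$-DNN with $n\geq3$ or an H$_2$-DNN with $n\geq6$. Under Assumption~\ref{as:size},
\[
\E_\theta|\nabla_\theta\cR(\theta)|^2\leq\Gamma^C
\]
for an absolute constant $C$.
\end{theorem}

\begin{proof}
Let $Y_j=(y_j,y_j')$ be the features of two independent examples under the same weights. Since $|\sigma|\leq1$, we have $|y_j|\leq\Gamma+\Gamma^2\sum_i\norm{K_i}$. Each fixed moment of $Z_j=\Gamma+|Y_j|+|\theta_j|$ is thus at most $\Gamma^C$.

We first show that
\begin{equation}\label{eq:omega}
\norm{\omega_j(Y_j)}_{5/2}\leq\Gamma^C .
\end{equation}
By Lemma~\ref{lem:liouville} and independence given $\theta$, the difference $y_j-y_j'$ has density at most $\Gamma^n$. Put $d=|P_j(y_j-y_j')|$. For an H$_1$-DNN, $\Pr(d\leq t)\leq(2\Gamma t)^n$, and \eqref{eq:omega} follows from $n\geq3$.

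For an H$_2$-DNN, let $\tilde d$ be the norm of the other half of $y_j-y_j'$, and let $W=d(1+\tilde d)^2$. Splitting according to $2^i\leq1+\tilde d<2^{i+1}$ gives
\[
\Pr(W\leq t)\leq\sum_{i\geq0}\Gamma^{2m}(2t4^{-i})^m(2^{i+2})^m\leq2(8\Gamma^2t)^m .
\]
Since $m\geq3$, we get $\norm{1/W}_{11/4}\leq\Gamma^C$. H\"older's inequality applied to $1/d=(1+\tilde d)^2/W$ proves \eqref{eq:omega}.

For fixed labels, define $u_L(Y)=\ell(y,c)\ell(y',c')$ and $u_j(Y)=\E_{\theta_j}u_{j+1}(G_j(Y,\theta_j))$. These functions are $C^2$ with polynomially growing derivatives. Let $B_{j,r}$ be the $L^{p_r}$ norm of $\norm{D^ru_j(Y_j)}$, where
\[
(p_0,p_1,p_2)=(20,\;2,\;20/19).
\]
Then $B_{L,r}\leq\Gamma^C$, and $B_{j,0}\leq\Gamma^C$ by Jensen's inequality.

Apply Lemma~\ref{lem:stage} at $Y=Y_j$ and take $L^{p_r}$ norms. For the first term, use H\"older's inequality conditionally on $Y_j$. For the others, use Jensen's and H\"older's inequalities, \eqref{eq:omega}, and the relation $1/p_r\geq1/20+2(r-l)/5+1/p_l$. We obtain
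\[
B_{j,r}\leq(1+1/L)^rB_{j+1,r}+\Gamma^C\sum_{l<r}B_{j+1,l}.
\]
Since $(1+1/L)^{2L}\leq e^2$, iterating for $r=1$ and then $r=2$ gives $B_{j,2}\leq\Gamma^C$.

Finally, let $\partial$ denote the derivative in one entry of $\theta_j$. Write $(\partial\cR)^2$ as an expectation over the two examples, and average first over the later weights. This gives
\[
\E_\theta(\partial\cR)^2=\E\,D^2u_{j+1}(Y_{j+1})\big[(\partial g_j(y_j),0),(0,\partial g_j(y_j'))\big].
\]
The right side is at most $\norm{Z_j^C}_{20}B_{j+1,2}\leq\Gamma^C$. Summing over the $Lm(m+1)$ weights completes the proof.
\end{proof}

\section{An Example of Exploding Sensitivities}\label{sec:example}

Consider the time-invariant H$_2$-DNN with $\sigma=\tanh$, zero biases, and
\begin{equation}\label{eq:example}
h=100,\quad X=K_q=e_1e_1^\top,\quad K_p=\lambda1_me_1^\top.
\end{equation}
Here $e_1$ is the first coordinate vector, $1_m$ is the vector of ones, and $100m\lambda^2=1$. Only the first entries of $p$ and $q$ move, and in this section $p_j,q_j$ denote these entries. The increment of $q$ is $\tanh(\lambda p)/\lambda$. Fix $m\geq8$ so large that this is within $1/6$ of $p$ for $|p|\leq100$.

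Let $b$ be the first entry of the bias $b_{q,0}$ in the first layer. The network and its small perturbations satisfy
\begin{equation}\label{eq:scalar}
\begin{aligned}
p_{j+1}&=p_j-100\tanh(q_j+b\,\one_{j=0})+r_j,\\
q_{j+1}&=q_j+p_{j+1}+r_j'.
\end{aligned}
\end{equation}
The errors $r_j$ and $r_j'$ are continuous functions of $(q_j,b)$ and of $p_{j+1}$, respectively. The next lemma is proved in Appendix~\ref{ap:sweep}.

\begin{lemma}\label{lem:sweep}
Suppose that $|r_j|\leq1/3$ for $|q_j|\leq100$ and that $|r_j'|\leq1/3$ for $|p_{j+1}|\leq100$. Fix $|q_0|\leq3$, and let $p_0$ or $b$ vary over an interval on which $p_1$ covers $[-80,80]$. For $N=2i+1$, there are $2^i$ subintervals with disjoint interiors on each of which $q_N$ covers an interval of length $100$.
\end{lemma}

\begin{proposition}\label{prop:example}
There is $c_0>0$ such that the following hold for the network \eqref{eq:example} and all odd $N$. In $i)$ and $ii)$, the input is uniform on $[-200,200]^n$.
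\begin{itemize}
\item[$i)$] After any $C^2$ perturbation of the potentials that changes each update by at most $1/6$ on this cube,
\[
\E_{y_0}\norm{\partial y_N/\partial y_0}\geq c_02^{N/2}.
\]
\item[$ii)$] At the unperturbed weights, there are labels $c\in\{\pm1\}$ for which the loss $\ell=c\,q_N$ gives $\partial\cR/\partial b\geq c_02^{N/2}$.
\item[$iii)$] Precede the network by sufficiently many, but $O(N)$, dissipative stages \eqref{eq:stage} with $P_j=I$, $M_j=-I$ and nominal weights $(I,0)$. Let the input be uniform on $\{|y|\leq1/4\}$ and let $\ell=q_N$. Perturb all weights as in Assumption~\ref{as:size}, with a suitably small fixed $\eps$. Then $\E_\theta|\partial\cR/\partial b|\geq c_02^{N/4}$.
\end{itemize}
\end{proposition}

\begin{proof}
$i)$ For $|q_0|\leq3$, Lemma~\ref{lem:sweep} gives
\[
\int_{-200}^{200}|\partial q_N/\partial p_0|\,dp_0\geq100\cdot2^{(N-1)/2}.
\]
Integrate over the other coordinates.

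$ii)$ We have $\partial q_N/\partial b=-100\tanh'(q_0)\,\partial q_N/\partial p_0$. Take $c$ to be the sign of this quantity and use the same integral.

$iii)$ Choose a small $\eta>0$, and consider the event that every weight other than $b$ is within $\eta$ of its nominal value. On this event, each dissipative stage is a $\frac12$-Lipschitz self-map of $\{|y|\leq1/4\}$. The Hamiltonian layers satisfy the error bounds of Lemma~\ref{lem:sweep} and have a common Lipschitz constant, uniformly in $b$. With enough dissipative stages, linear in $N$, all outputs lie in a set of diameter at most one.

Apply Lemma~\ref{lem:sweep} to a single input, with $b\in[-5,5]$. The risk is within one of that input's output, so its total variation in $b$ is at least $98\cdot2^{(N-1)/2}$. For a small fixed $\eps$, the event has probability at least $2^{-N/4}$. The variable $b$ is independent of it and has a density bounded below on $[-5,5]$. The claim follows.
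\end{proof}

Part $i)$ applies with probability tending to one to the rescaled perturbation of Section~\ref{sec:invariant}, and to that of Section~\ref{sec:varying} with $\eps=1/N$. Our bounds therefore cannot be obtained by averaging the norms of BSMs. Parts $ii)$ and $iii)$ show that Theorem~\ref{th:varying} fails at exceptional weights, and fails without the Hamiltonian structure.

\section{Conclusion}\label{sec:conclusion}

The symplectic structure of H-DNNs was introduced to keep BSMs from vanishing. We have shown that it also prevents exponential growth of the risk gradient at typical weights, even if one chaotic layer is repeated throughout the network.

The results have limits. They give no lower bound on the risk gradient. They do not reduce the variance of backpropagation on individual examples, so exploiting them requires other gradient estimators, such as those discussed in \cite{parmas,metz}. We do not claim that the exponents or the dimension thresholds are optimal. Finally, the perturbation in Theorems~\ref{th:main} and~\ref{th:flow} has infinitely many neurons. Whether a fixed finite number of shared weights suffices remains open.

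\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:separate}}\label{ap:separate}

Put $\nu=(m+5)/2$. We first check that, on $\B$, the functions $V_a$ are exactly the restrictions of $H^\nu(\R^m)$. Fix a smooth function $\phi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Integrals in $k$ are over the unit sphere, and we omit positive normalizing constants that depend only on $m$.

\emph{Step 1: every $f\in H^\nu$ equals some $V_a$ on $\B$, with $\norm a\leq C\norm f_{H^\nu}$.}
Fourier inversion in polar coordinates gives $f(q)=\int g_k(k^\top q)\,dk$, where
\[
g_k(t)=\operatorname{Re}\int_0^\infty\hat f(\lambda k)\lambda^{m-1}e^{i\lambda t}\,d\lambda .
\]
By Plancherel's theorem,
\[
\int\norm{g_k}_{H^3(\R)}^2dk\leq C\int(1+|w|^2)^3|w|^{m-1}|\hat f(w)|^2dw,
\]
which is at most $C\norm f_{H^\nu}^2$. Taylor's formula gives, for $|t|\leq1$,
\[
g_k(t)=\int_{-2}^2\tfrac12\max\{t+b,0\}^2\,(\phi g_k)'''(-b)\,db .
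\]
Take $a(k,b)=(\phi g_k)'''(-b)$.

\emph{Step 2: every $V_a$ equals some $f\in H^\nu$ on $\B$, with $\norm f_{H^\nu}\leq C\norm a$.}
On $\B$ we have $V_a(q)=\int g_k(k^\top q)\,dk$, where now
\[
g_k(t)=\phi(t)\int_{-2}^2a(k,b)\max\{t+b,0\}^2db .
\]
These functions satisfy $\int\norm{g_k}_{H^3}^2dk\leq C\norm a^2$. Split each $g_k$ at frequency one. The low frequencies give a function of $q$ whose derivatives of any fixed order are bounded by $C\norm a$. We multiply it by a smooth cutoff equal to one on $\B$.

The high frequencies give a function whose Fourier transform at $\lambda k$, for $\lambda>1$, is $\lambda^{1-m}(\hat g_k(\lambda)+\hat g_{-k}(-\lambda))$. Its squared $H^\nu$ norm is at most $C\iint|\hat g_k(\lambda)|^2\lambda^6\,d\lambda\,dk\leq C\norm a^2$.

\emph{Step 3: a cutoff.}
Take a Whitney partition of unity $\{\chi_Q\}$ on $\R^m\setminus\cA'$, with cubes $Q$ of side $l_Q\leq1$ \cite[Ch.~VI]{stein}. The supports are locally finite, have bounded overlap, and lie in slight enlargements of the cubes. Moreover, $|\partial^\beta\chi_Q|\leq C_\beta l_Q^{-|\beta|}$, and $l_Q$ is comparable to $d(x)$ on the support of $\chi_Q$. For integers $0\leq r\leq\nu+1$, bounded overlap gives
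\[
\Big\|\sum_Qt_Q\chi_Q\Big\|_{H^r}^2\leq C\sum_Q|t_Q|^2\,l_Q^{m-2r}.
\]
Interpolation between weighted $L^2$ spaces \cite[Sec.~5.4]{bergh} extends this inequality to $r=\nu$.

Let $\chi$ be the sum of those $\chi_Q$ whose supports meet $\cA$. Then $\chi=1$ near $\cA$ and $\chi=0$ near $\cA'$. A ball of radius $\delta$ meets at most $C$ supports whose side is comparable to $\delta$. Since $m-2\nu=-5$, we get
\[
\norm\chi_{H^\nu}^2\leq C\kappa(\cA,\cA').
\]

\emph{Step 4: conclusion.}
Apply Step 2 to $\Pi_\cA a$, and call the result $f$. By the definition of $\Pi_\cA$, we have $\nabla f=\nabla V_a$ on $\cA$. Since $\nu>m/2$, the space $H^\nu$ is an algebra, so $\norm{\chi f}_{H^\nu}\leq C\norm\chi_{H^\nu}\norm f_{H^\nu}$. Step 1 applied to $\chi f$ gives $\tilde a$. All these functions are $C^1$, so equality on $\B$ implies equality of gradients on $\B$, including its boundary. \qed

\subsection{Proof of Lemma~\ref{lem:fisher}}\label{ap:fisher}

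Let $\E_{s,s'}$ denote expectation in the experiment with variations $sa$ and $s'a$. Let $F$ be the product of the two truncated losses in \eqref{eq:risk}. Then $|F|\leq1$, and independence of the examples gives
\begin{equation}\label{eq:product}
\E_\xi\big[\cR(sa)\cR(s'a)\big]=\E_{s,s'}F .
\end{equation}

\emph{Step 1: the runs as adaptive queries.}
Carry out the first run and then the second, stopping each as soon as it leaves $\B\times\B$. Each layer queries the $m$ partial derivatives of the random part of the potential at one point. We thus have $2mN$ queries $f_i\in L^2(\pi)$. Each is of the form $\partial_l\varphi_q$, or is zero if the run has stopped. The answers are
\begin{equation}\label{eq:answers}
o_i=\eps\xi(f_i)+s\mu_i+s'\mu_i',
\end{equation}
where $\mu_i=\ip a{f_i}\one_{i\leq mN}$ and $\mu_i'=\ip a{f_i}\one_{i>mN}$.

The query $f_i$ is a function of the data and of $o_1,\dots,o_{i-1}$. The value $F$ is a function of the data and all the answers. Neither function depends on $(s,s')$.

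Apply the Gram--Schmidt procedure to the queries. Call $i$ \emph{active} if $f_i$ is outside the span of the earlier queries. Let $e_i$ be the new unit vector in that case, and $e_i=0$ otherwise. Thus
\[
f_i=\sum_{l\leq i}\gamma_{il}e_l,\qquad\gamma_{il}=\ip{f_i}{e_l}.
\]
For active $i$, put $n_i=\xi(e_i)$, which is a linear combination of values of the continuous field $\nabla V_\xi$. For inactive $i$, let $n_i$ be a fresh standard Gaussian variable.

The $n_i$ are independent standard Gaussian variables, independent of the data. Indeed, given the data and $n_1,\dots,n_{i-1}$, the vectors $e_1,\dots,e_i$ are fixed. By induction, $\xi$ is still conditionally white noise on the orthogonal complement of $e_1,\dots,e_{i-1}$. Revealing its component along $e_i$ continues the induction.

\emph{Step 2: the variations as a drift.}
Set $\alpha_i=\alpha_i'=0$ for inactive $i$. For active $i$, define them recursively by
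\begin{equation}\label{eq:drift}
\mu_i=\eps\sum_{l\leq i}\gamma_{il}\alpha_l,\qquad\mu_i'=\eps\sum_{l\leq i}\gamma_{il}\alpha_l' .
\end{equation}
They depend only on $f_1,\dots,f_i$, so they are known before the $i$-th answer.

By Lemma~\ref{lem:energy}, the sets $\cA_s$ and $\cA'_{s'}$ are almost surely disjoint. Lemma~\ref{lem:separate} then provides $\tilde a$ with $\ip{\tilde a}{f_i}=\mu_i$ for every $i$. Hence $\alpha_i=\ip{\tilde a}{e_i}/\eps$. This shows that the first identity in \eqref{eq:drift} holds for inactive $i$ too. By Bessel's inequality, it also gives
\begin{equation}\label{eq:bessel}
\sum_i\alpha_i^2\leq C\eps^{-2}\kappa(\cA_s,\cA'_{s'})\norm{\Pi_{\cA_s}a}^2 .
\end{equation}
The same holds for $\alpha'$ with the two runs exchanged. The function $\tilde a$ depends on the whole of both runs, but it is used only for these pathwise conclusions.

Define $z_i=n_i+s\alpha_i+s'\alpha_i'$. By \eqref{eq:answers} and \eqref{eq:drift}, almost surely,
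\[
o_i=\eps\sum_{l\leq i}\gamma_{il}z_l\qquad\text{for all }i .
\]
This recursion reconstructs both runs from the data and $z$, without using $(s,s')$, and it makes sense for every $z\in\R^{2mN}$. For fixed data, $F$ is therefore a fixed function of $z$, and $\alpha_i,\alpha_i'$ are fixed functions of $z_1,\dots,z_{i-1}$. The density of $z$ is
\[
\Phi_{s,s'}(z)=\prod_i\frac1{\sqrt{2\pi}}\exp\Big(-\tfrac12(z_i-s\alpha_i-s'\alpha_i')^2\Big).
\]

\emph{Step 3: the mixed derivative.}
Write $M=\sum_i\alpha_in_i$ and $M'=\sum_i\alpha_i'n_i$, where $n_i=z_i-s\alpha_i-s'\alpha_i'$. At fixed $z$,
\[
\partial_s\partial_{s'}\Phi_{s,s'}=\Big(MM'-\sum_i\alpha_i\alpha_i'\Big)\Phi_{s,s'} .
\]
The sums $M$ and $M'$ are martingales. They are square integrable by \eqref{eq:bessel} and Lemma~\ref{lem:energy}. Thus $\E_{s,s'}M^2=\E_{s,s'}\sum_i\alpha_i^2$, and similarly for $M'$. It follows that
\[
\E_{\rm data}\int|\partial_s\partial_{s'}\Phi_{s,s'}|\,dz\leq\E_{s,s'}\sum_i\big(\alpha_i^2+\alpha_i'^2\big).
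\]
By \eqref{eq:product}, the quantity $\E_\xi(\cR(ta)-\cR(0))^2$ equals
\[
\E_{\rm data}\int F\,\big(\Phi_{t,t}-\Phi_{t,0}-\Phi_{0,t}+\Phi_{0,0}\big)\,dz .
\]
The bracket is the integral of $\partial_s\partial_{s'}\Phi_{s,s'}$ over $[0,t]^2$. Now use $|F|\leq1$, Tonelli's theorem and \eqref{eq:bessel}. The bounds for $\alpha$ and $\alpha'$ have the same integral, by symmetry between the two runs. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}\label{ap:stage}

Drop the index $j$. Put $x=Py$, $x'=Py'$, $\Delta=x'-x$ and $d=|\Delta|$. The ratio $\psi=\sigma/\sigma'$ is $\frac12\sinh2z$ for tanh and $1+e^z$ for the logistic function. In both cases,
\begin{equation}\label{eq:psi}
\psi'\geq0,\qquad|\psi^{(r)}|\leq2^r(1+\psi')\quad\text{for all }r\geq0 .
\end{equation}

\emph{Step 1: imitating a displacement by a weight variation.}
Consider one neuron $(k,b)$, where $k^\top$ is a row of $K$. Let $z=k^\top x+b$ and $z'=k^\top x'+b$. The neuron contributes $(Mk\sigma(z),Mk\sigma(z'))$ to $G$.

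To first order, a displacement $w=(w_1,w_2)$ of $Y$ changes $k\sigma(z)$ by $k\sigma'(z)a_1$ and $k\sigma(z')$ by $k\sigma'(z')a_2$, where $a_i=k^\top Pw_i$. The weight variation $(tk,\beta)$ changes $k\sigma(z)$ by
\begin{equation}\label{eq:bracket}
k\sigma'(z)\big[t(\psi(z)+k^\top x)+\beta\big],
\end{equation}
and similarly at $x'$.

Fix a smooth $\chi_0:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For $\eta\in(0,1)$, put
\begin{gather*}
\chi=\chi_0\Big(\frac{k^\top\Delta}{\eta d}\Big),\quad Q=1+\int_0^1\psi'\big(z+\lambda(z'-z)\big)d\lambda,\\
t=\frac{\chi\,(a_2-a_1)}{(k^\top\Delta)\,Q},\qquad\beta=\chi a_1-t\big(\psi(z)+k^\top x\big),
\end{gather*}
with $t=0$ where $\chi=0$. Since $\psi(z')-\psi(z)+k^\top\Delta=(k^\top\Delta)Q$, the bracket in \eqref{eq:bracket} equals $\chi a_1$ at $x$ and $\chi a_2$ at $x'$.

Let $\Xi w$ collect these variations over all neurons, and define $A=D_YG-D_\theta G\,\Xi$. Each neuron's contribution to $D_YG-I$ is multiplied by $1-\chi$ in $A-I$. Hence
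\[
\norm{A-I}\leq\norm M\sum_k|k|^2\,\one\{|k^\top\Delta|\leq2\eta d\}.
\]
Each $k^\top\Delta/d$ is Gaussian with variance $\eps^2$, so each of these events has probability at most $2\eta/\eps$. By the Cauchy--Schwarz inequality, the $L^{40}$ norm of $\norm{A-I}$ is at most $\Gamma^C\eta^{1/80}$. Choose $\eta$ to be a fixed negative power of $\Gamma$ that makes this at most $1/L$.

\emph{Step 2: size of the variation.}
Say that a function of $(Y,\theta)$ has \emph{order} $r$ if, after $i$ derivatives in $Y$ and $l$ derivatives in $\theta$, its norm is at most $Z^{C_{i,l}}\omega^{r+i}$. Orders add under products. Powers of $n$, $1/\eps$ and $1/\eta$ are absorbed into the power of $Z$.

The vector $\Delta/d$ has order zero, and so does $\chi$. The function $\chi_0(s)/s$ has bounded derivatives, so $\chi/(k^\top\Delta)$ has order one.

By \eqref{eq:psi}, every derivative of $Q$ in $(z,z')$ is at most a constant times $Q$. Also, $\log(1+\psi')$ is Lipschitz. Restricting the integral in $Q$ to $\lambda\leq(1+|z'-z|)^{-1}$ therefore gives
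\[
1+\psi'(z)\leq C(1+|z'-z|)\,Q .
\]
It follows that $1/Q$ and $\psi(z)/Q$ have order zero, even for saturated neurons. Thus $\Xi$ has order one, and $A$ has order zero.

\emph{Step 3: integration by parts.}
For a fixed unit vector $w$ and a function $f(Y,\theta)$, define
\begin{gather*}
\mathcal D_wf=D_Yf[w]-D_\theta f[\Xi w],\\
s_w=\eps^{-2}\ip{\Xi w}{\theta-\bar\theta}-\operatorname{div}_\theta(\Xi w).
\end{gather*}
The operator $\mathcal D_w$ raises the order by at most one, and $s_w$ has order one. Gaussian integration by parts gives
\[
D_Y(\E f)[w]=\E[\mathcal D_wf+s_wf].
\]
There are no boundary terms, because all the functions used grow polynomially in $\theta$, locally uniformly on $\{d>0\}$.

By construction, $\mathcal D_wG=Aw$. Applying the identity once and then twice, with $u$ and its derivatives evaluated at $G$, gives
\begin{align*}
D_Y\E u\,[w]&=\E\big[Du[Aw]+s_wu\big],\\
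D_Y^2\E u\,[w,\tilde w]&=\E\big[D^2u[Aw,A\tilde w]\\
&\qquad+Du[\mathcal D_{\tilde w}(Aw)+s_{\tilde w}Aw+s_wA\tilde w]\\
&\qquad+(\mathcal D_{\tilde w}s_w+s_ws_{\tilde w})\,u\big].
\end{align*}
In the formula for the $r$-th derivative, the coefficient of $D^lu$ has order $r-l$. Taking the supremum over unit vectors proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}\label{ap:sweep}

Redefine the errors continuously outside $[-100,100]$ so that their bounds hold everywhere. The trajectories constructed below never use the redefined values. For $j\geq1$, eliminating $p$ from \eqref{eq:scalar} gives
\[
|q_{j+1}-F(q_j)+q_{j-1}|\leq1,\qquad F(q)=2q-100\tanh q .
\]

Call a compact parameter interval a \emph{sweep at layer $j$} if, on it, $|q_{j-1}|\leq3$, $|q_l|\leq70$ for all $l\leq j$, and the range of $q_j$ is $[-30,70]$ or $[-70,30]$. The hypothesis gives a sweep at layer $1$. It suffices to show that a sweep at layer $j$ contains two disjoint sweeps at layer $j+2$.

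Since $F$ is odd, we may assume that the range is $[-30,70]$. Choose three parameter values, in monotone order, at which $q_j=-30,30,70$. At these values, $q_{j+1}$ has alternating signs and modulus greater than $35$. We obtain two disjoint subintervals on which $q_{j+1}$ has range exactly $[-3,3]$.

On each of them $|F(q_j)|\leq7$, so $|q_j|\leq54$ and $q_j\neq-10$. Since $F(3)<-93$, the value $q_{j+2}$ is below $-92-q_j$ at one point and above $92-q_j$ at another. If $q_j>-10$ throughout the subinterval, then $q_{j+2}$ covers $[-70,30]$. Otherwise $q_j<-10$ throughout, and $q_{j+2}$ covers $[-30,70]$. Restricting once more gives a sweep at layer $j+2$.

On every sweep, consecutive values of $q$ differ by at most $73$, so $|p_l|\leq74$ for $l\geq1$. The redefined errors are therefore never used. \qed

\end{document}
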